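\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uz}{\underline{z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
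\numberwithin{equation}{section}

\title[Polynomial superconcentration in random regular CSPs]{Polynomial superconcentration in random regular constraint satisfaction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that for every fixed $d\ge3$, the independence number, the maximum cut and the minimum bisection of a random $d$-regular graph on $n$ vertices have variance $O(n^{4/5})$. For all fixed $d,k\ge 2$, the same bound holds for random $d$-regular \textsc{max}-$k$-\textsc{nae-sat}. More generally, it holds for the ground state energy and, uniformly in the temperature, for the free energy of every symmetric model whose constraints forbid at most one value of a variable when the other variables are fixed. For an arbitrary symmetric and strictly positive interaction on a finite spin space, the log-partition function has variance $O(n^{1-c})$, where $c>0$ depends on the interaction. No assumption on replica symmetry breaking is needed. The proof treats the Doob martingale increments as operators of approximately low rank, and shows that they are small by combining a cavity expansion with the monotonicity of fidelity under partial traces.
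\end{abstract}

\maketitle

\section{Introduction}

A random regular constraint satisfaction problem such as \textsc{nae-sat} looks the same around almost every variable. It therefore lacks the local disorder which, in Erd\H{o}s--R\'enyi models, produces fluctuations of order $\sqrt n$ in the free energy. For spin glasses with this homogeneity, physicists predict fluctuations on a polynomially smaller scale, even when replica symmetry is fully broken \cite{pr}. In the class of models with one-step replica symmetry breaking (1\textsc{rsb}), much more has been proved in two cases.
\begin{itemize}
\item (\cite{dssmis}) For large $d$, the independence number of the random $d$-regular graph has fluctuations of constant order.
\item (\cite{nss1,nss2}) For large $k$, the logarithm of the number of solutions of random regular $k$-\textsc{nae-sat} has fluctuations of constant order in the condensation regime. A key step of Nam, Sly and Sohn \cite{nss2} is that the Doob martingale increments of a cluster partition function become negligible once the effect of short cycles is divided out.
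\end{itemize}
Both results rest on a second moment computation for clusters of solutions, and so they need the 1\textsc{rsb} description to be correct. This description fails for the independence number when $3\le d\le 19$ \cite{harangi} and for \textsc{max-nae-sat} at high density \cite{bsz}. It is also expected to fail for the maximum cut and the minimum bisection. In such cases the standard estimate is the martingale bound $O(n)$ on the variance.

In this paper we improve that bound by a power of $n$, in every degree, without any information about the solution space.

\begin{thm}\label{thm:graph}
\begin{enumerate}
\item[\textnormal{(a)}] Fix $d\ge3$, and consider a uniformly random simple $d$-regular graph on $n$ vertices. Let $X_n$ be its independence number, its maximum cut, or (for even $n$) its minimum or maximum bisection. Then
\[
\Var X_n\le C(d)\,n^{4/5}.
\]
\item[\textnormal{(b)}] Fix $d,k\ge2$, and let $X_n$ be the largest number of simultaneously satisfiable clauses in a random $d$-regular $k$-\textsc{nae-sat} instance on $n$ variables. Then $\Var X_n\le C(d,k)\,n^{4/5}$.
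\end{enumerate}
\end{thm}

\subsection{General spin systems}\label{subsec:general}

Theorem \ref{thm:graph} is a special case of a bound which holds at all temperatures. Let $\GG$ be the random $(d,k)$-regular factor graph on $n$ variables, drawn from the configuration model (see Section \ref{sec:model}). Let $\Omega=\{0,\dots,q-1\}$ with $q\ge2$. For $\sigma\in\Omega^n$ and a clause $a$, write $\sigma_a\in\Omega^k$ for the values read by $a$. An \emph{interaction} is a function on $\Omega^k$, and a \emph{field} is a function $h:\Omega^n\to\R\cup\{-\infty\}$ which is not identically $-\infty$.

\begin{defn}\label{def:model}
An interaction and a field form a \textbf{symmetric model} if both are invariant under permutations of their arguments, and we are in one of the following two cases.
\begin{itemize}
\item \emph{Without literals:} each clause reads the spins of its variables.
\item \emph{With literals:} $q=2$, and each edge of $\GG$ carries an independent uniform literal which is added modulo $2$ to the spin read along it. In this case we also require that $h\equiv0$, and that the interaction is invariant under flipping some non-empty set of its arguments.
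\end{itemize}
\end{defn}

Call a set $\Phi\subset\Omega^k$ of forbidden patterns \textbf{thin} if no two of its elements differ in exactly one coordinate. The constraints of \textsc{nae-sat}, \textsc{xor-sat}, graph and hypergraph coloring, independent sets, and the Ising model of either sign are all thin. Let $U(\sigma)$ be the number of clauses $a$ with $\sigma_a\in\Phi$, and set
\begin{equation}\label{eq:Fbeta}
F_\beta:=\frac1\beta\log\sum_{\sigma\in\Omega^n}e^{\beta(h(\sigma)-U(\sigma))}\quad(0<\beta<\infty),\qquad F_\infty:=\max_\sigma\,\{h(\sigma)-U(\sigma)\}.
\end{equation}

\begin{thm}\label{thm:thin}
Let $d,k\ge2$. Suppose that $\Phi$ is thin and that $(\one_\Phi,h)$ is a symmetric model. Then for every $\beta\in(0,\infty]$,
\[
\Var F_\beta\le C(d,k)\,n^{4/5}.
\]
The constant does not depend on $\beta$, $q$, $\Phi$ or $h$.
\end{thm}

At positive temperature a power saving holds without thinness, and without any convexity of the interaction.

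\begin{thm}\label{thm:soft}
Let $d,k\ge2$ and $\kappa\in(0,1)$. Let $(\psi,h)$ be a symmetric model with $\psi:\Omega^k\to[\kappa,1]$, and let $Z:=\sum_\sigma e^{h(\sigma)}\prod_a\psi(\sigma_a)$. Then
\[
\Var\log Z\le C(d,k,q,\kappa)\,n^{1-\kappa/(20\log q)}.
\]
\end{thm}

\begin{remark}
We do not claim that these exponents are optimal. The theorems do not cover general interactions at zero temperature. Nor do they cover the logarithm of the number of \textsc{nae-sat} solutions, which one clause can change by an unbounded amount. The hard-core model at fixed fugacity is covered by Remark \ref{rmk:hardcore}.
\end{remark}

\subsection{Related works}

The leading order of the quantities in Theorem \ref{thm:graph} has been studied extensively. Bayati, Gamarnik and Tetali \cite{bgt} established scaling limits by interpolation. Cs\'oka and Harangi \cite{ch} recently showed that the 1\textsc{rsb} formula for the independence ratio holds for all $d\ge20$. For extremal cuts see \cite{dms,al2}, and for the threshold and the free energy of regular \textsc{nae-sat} with large $k$ see \cite{dssnae,ssz}. We are not aware of an earlier power saving over the martingale bound for the quantities in Theorem \ref{thm:graph}(a), apart from the result of \cite{dssmis} for independent sets in large degree.

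A variance of smaller order than the martingale or Poincar\'e bound is called \emph{superconcentration} \cite{chatterjee}. The general methods for proving it typically save a logarithm, as in first passage percolation \cite{bks} and in Chatterjee's bound for the Sherrington--Kirkpatrick model. Power savings for the latter model at low temperature are recent. Aronow and Lopatto \cite{al1} used the structure of the Parisi measure to place the variance between the orders $n^{4/15}$ and $n^{7/15}$, and the preprint \cite{openai} obtains the order $n^{1/3}$. Our argument uses neither a formula for the limiting free energy nor Gaussian disorder.

Several ingredients come from earlier work. Estimating Doob increments through an expansion around the affected nodes is the approach of \cite{dssmis,dssnae,nss2}, where the expansion is taken around an explicit belief propagation fixed point. Our comparison of a node with its edges is in the spirit of the star--edge entropy inequality \cite{bs}. A comparison of the vertex and edge terms of the Bethe functional through Hoeffding's decomposition appears in \cite{cwz}. The replica series which we use for the cost of one constraint is familiar from the interpolation method \cite{fl,bgt}. The sampling estimate for the cut norm follows \cite{avkk,rv}, and Lemma \ref{lem:fidelity} is a form of Uhlmann's monotonicity of fidelity \cite{uhlmann}, proved with Alberti's variational formula \cite{alberti}.

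\subsection{Proof ideas}

Reveal the $N=nd$ edges of $\GG$ in a random order. When $M$ edges remain, the possible values of the next Doob increment form a matrix $A$. Its rows are indexed by the free half-edges of the variables, and its columns by those of the clauses. We have to show that $A$ is small in mean square when $M\gg N^{4/5}$.

First, $A$ is close to a matrix of bounded trace norm, because the cost of one more constraint is an inner product of two bounded vectors, one for each end of the new edge. This is the only place where we use the spins.

Second, averaging over the last $M$ edges makes the system behave as if it were replica symmetric. Changing the edges at one node changes the entries of $A$ at the other nodes by only $O(M^{-1/2})$ in $L^2$, whatever the Gibbs measure looks like. Hence the rows of $A$ obey a law of large numbers. It expresses $A^*A$ through symmetric tensors, which describe the joint effect of several edges at one variable.

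These equations cannot be solved, and there is no known fixed point to expand around. We instead compare $A$ with the matrix $A'$ from the earlier time at which $2M$ edges remain. The trace norm $\|A^*A'\|_1$ measures how well the two matrices are aligned on the variable side, and $\|AA'^*\|_1$ does the same on the clause side. A free half-edge of a variable can be distinguished from the others only through the clause half-edges attached to that variable. So alignment on the variable side must come from alignment on the clause side, and some of it is lost because $A'$ sees fewer edges. Monotonicity of fidelity makes this precise:
\[
\|A^*A'\|_1\le\gamma\|AA'^*\|_1+\text{error},\qquad \gamma^2\le 1-M/N.
\]
The same inequality holds with the two sides exchanged. Thus both norms are small, and so is the increment.

\subsection{Notational conventions}

We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\le CY$ for a constant $C$ depending only on $d$ and $k$. Finite sets carry their uniform probability measures, and $\avg$ denotes the corresponding mean. A real kernel $X$ on $\UU\times\CC$ acts from $L^2(\CC)$ to $L^2(\UU)$ by $(X\varphi)(v)=\avg_zX(v,z)\varphi(z)$. We write $\|X\|_1$, $\|X\|_2$ and $\|X\|_\op$ for its trace, Hilbert--Schmidt and operator norms. Thus $\langle X,Y\rangle:=\tr X^*Y=\avg_{v,z}X(v,z)Y(v,z)$ and $\|X\|_2^2=\langle X,X\rangle$.

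\section{The combinatorial model}\label{sec:model}

\subsection{Partial instances}

There are $n$ variables with $d$ half-edges each and $m$ clauses with $k$ half-edges each, where $N:=nd=mk$. Let $\sV$ and $\sC$ be the two sets of half-edges. The set of literals $\LL$ is $\{0\}$ or $\{0,1\}$. An \emph{edge} is a triple $(u,c,L)\in\sV\times\sC\times\LL$. A \emph{partial instance} $H$ is a set of edges no two of which share a half-edge, and it is \emph{complete} if $|H|=N$. A half-edge not used by $H$ is \emph{free}. An edge $e$ with two free half-edges is \emph{available}, and we then write $H+e:=H\cup\{e\}$. The random instance $\GG$ is uniform among the complete instances.

\begin{defn}\label{def:sym}
A function of partial (or of complete) instances is \textbf{symmetric} if the following hold.
\begin{enumerate}
\item[(S1)] It is invariant under relabelling the variables, the clauses, and the half-edges at any one node.
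\item[(S2)] If $\LL=\{0,1\}$, then every half-edge belongs to a set $J$ of half-edges at the same node such that the function is invariant under flipping the literals of all edges which meet $J$.
\end{enumerate}
\end{defn}

\begin{defn}\label{def:tame}
Let $\Lambda\ge1$ and $\eta\ge0$. A symmetric real function $F$ of partial instances is \textbf{$(\Lambda,\eta)$-tame} if for every $H$ there are vectors $\varphi_u$ and $\chi_{c,L}$ in a real Hilbert space, with $\|\varphi_u\|\le1$ and $\|\chi_{c,L}\|\le\Lambda$, such that every available edge $e=(u,c,L)$ satisfies
\[
|F(H+e)-F(H)|\le1\qquad\text{and}\qquad\big|F(H+e)-F(H)-\langle\varphi_u,\chi_{c,L}\rangle\big|\le\eta.
\]
\end{defn}

\subsection{The Doob kernel}\label{subsec:kernel}

Fix a $(\Lambda,\eta)$-tame function $F$. Tameness is informative only when many edges are available, so we delete a few edges. Let $p:=N^{-3/5}$. For a complete instance $G$, let $Q$ contain each edge of $G$ independently with probability $p$, and set
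\[
f(G):=\E_Q F(G\setminus Q).
\]
Then $f$ is symmetric and
\begin{equation}\label{eq:fF}
|f(G)-F(G)|\le pN=N^{2/5}.
\end{equation}
Also $|f(G)-f(G')|\le4$ whenever $G'$ is obtained from $G$ by replacing at most two edges. For a function $g$ of complete instances write $\tilde g(H):=\E[g(\GG)\mid H\subset\GG]$. The function $\tilde f$ is symmetric as well.

A \emph{port} is a half-edge together with an element of $\LL$, and it is free if its half-edge is free. The edge joining a variable port $v=(u,a)$ to a clause port $z=(c,b)$ is $vz:=(u,c,a\oplus b)$. Without literals, ports are simply half-edges.

\begin{defn}
The \textbf{Doob kernel} of a partial instance $H$ is
\[
A_H(v,z):=\tilde f(H+vz)-\tilde f(H),
\]
where $v$ and $z$ range over the variable ports and the clause ports which are free in $H$. We also write $A_H(e)$ when $e=vz$.
\end{defn}

Every free half-edge is matched in $\GG$, to a uniform partner with a uniform literal. Hence
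\begin{equation}\label{eq:centered}
\avg_vA_H(v,z)=0\quad\text{for every }z,\qquad\avg_zA_H(v,z)=0\quad\text{for every }v.
\end{equation}
For $e=(u,c,L)$ and a complete instance $G$, define $G^e$ by switching. Remove the edges at $u$ and at $c$, and insert $e$. If two distinct edges $(u,c',L')$ and $(u',c,L'')$ were removed, also insert $(u',c',L'')$. If $e$ is available for $H$, this maps a uniform completion of $H$ to a uniform completion of $H+e$. Therefore
\begin{equation}\label{eq:switch}
A_H(e)=\tilde g_e(H),\qquad\text{where}\quad g_e(G):=f(G^e)-f(G),\quad|g_e|\le4.
\end{equation}

Finally, let $e_1,\dots,e_N$ be the edges of $\GG$ in a uniformly random order, and $H_i:=\{e_1,\dots,e_i\}$. Given $H_i$, the edge $e_{i+1}$ is uniform among the available edges, so
\begin{equation}\label{eq:doob}
\Var f(\GG)=\sum_{i=0}^{N-1}\Var_i,\qquad\text{where}\quad\Var_i:=\E\|A_{H_i}\|_2^2\le16.
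\end{equation}

\section{Proof outline}

All the results of the introduction follow from the next theorem.

\begin{thm}\label{thm:main}
Let $d,k\ge2$ and $n\ge2$. Every $(\Lambda,\eta)$-tame function $F$ satisfies
\[
\Var F(\GG)\lesssim\Lambda^2n^{4/5}+\eta^2n\log n.
\]
\end{thm}

To apply it, we extend partition functions to partial instances by ignoring each clause that has a free half-edge. For a symmetric model, the extension is symmetric in the sense of Definition \ref{def:sym}. Indeed, for (S2) at a variable we flip all of its literals along with its spin. At a clause we use the flip invariance of the interaction, in which any given argument can be included by permutation invariance.

\begin{proof}[Proof of Theorem \ref{thm:thin}]
Let $\beta<\infty$ and $\theta:=1-e^{-\beta}$. Fix $H$, let $\mu$ be its Gibbs measure, and let $e=(u,c,L)$ be available. We use the space $L^2(\mu\times\text{counting measure on }\Omega)$. Let $x$ be the variable of $u$, and set $\varphi_u(\sigma,i):=\one\{\sigma_x=i\}$. If $c$ is not the last free half-edge of its clause, set $\chi_{c,L}:=0$. Otherwise, let $\chi_{c,L}(\sigma,i)$ be the indicator that the clause is violated when it receives the spin $i$ with the literal $L$ at $c$, and reads $\sigma$ along its other edges. Then $\|\varphi_u\|=1$, and $\|\chi_{c,L}\|\le1$ because $\Phi$ is thin. The inner product $\langle\varphi_u,\chi_{c,L}\rangle$ is the $\mu$-probability that adding $e$ creates a violation. Hence
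\[
F_\beta(H+e)-F_\beta(H)=\frac1\beta\log\big(1-\theta\langle\varphi_u,\chi_{c,L}\rangle\big)=-\sum_{r\ge1}w_r\langle\varphi_u^{\otimes r},\chi_{c,L}^{\otimes r}\rangle,\qquad w_r:=\frac{\theta^r}{r\beta}.
\]
Since $\sum_rw_r=1$, the vectors $\bigoplus_r\sqrt{w_r}\,\varphi_u^{\otimes r}$ and $-\bigoplus_r\sqrt{w_r}\,\chi_{c,L}^{\otimes r}$ show that $F_\beta$ is $(1,0)$-tame. Theorem \ref{thm:main} gives the bound uniformly in $\beta$, and we may let $\beta\to\infty$ with $n$ fixed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
Part (b) is Theorem \ref{thm:thin} with literals, $\beta=\infty$ and $\Phi=\{0^k,1^k\}$. For (a), take $k=q=2$, no literals and $\beta=\infty$. Viewing the clauses as edges gives the configuration model of a $d$-regular graph. The choice $\Phi=\{11\}$, $h(\sigma)=\sum_x\sigma_x$ gives the independence number, since we can remove one vertex from each occupied edge. The choice $\Phi=\{00,11\}$, $h\equiv0$ gives the maximum cut minus $m$. For bisections, let $h$ be $0$ on balanced assignments and $-\infty$ elsewhere, and take $\Phi=\{00,11\}$ or $\Phi=\{01,10\}$. For large $n$ the graph is simple with probability bounded below \cite{bollobas}, and is then uniform. Conditioning on this event multiplies the variance by at most a constant.
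\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
Define $\varphi_u$ and $\chi_{c,L}$ as in the proof of Theorem \ref{thm:thin}, with $1-\psi$ in place of $\one_\Phi$. Now $\|\chi_{c,L}\|\le\sqrt q$, and $\xi:=\langle\varphi_u,\chi_{c,L}\rangle$ lies in $[0,1-\kappa]$. Adding $e$ changes $\log Z$ by $-\sum_{r\ge1}\xi^r/r$. The first $t$ terms form the inner product of $t^{-1/2}\bigoplus_{r\le t}\varphi_u^{\otimes r}$ and $-t^{1/2}\bigoplus_{r\le t}r^{-1}\chi_{c,L}^{\otimes r}$. So $\log Z/(1+\log(1/\kappa))$ is tame with
\[
\Lambda=2\sqrt{t}\,q^{t/2},\qquad\eta=\kappa^{-1}e^{-\kappa t}.
\]
With $t=\lceil\log n/(10\log q)\rceil$, Theorem \ref{thm:main} bounds the variance by a constant multiple of $(n^{9/10}+n^{1-\kappa/(5\log q)})\log n$. This suffices because $\kappa/(20\log q)<1/10$.
\end{proof}

\begin{remark}\label{rmk:hardcore}
For the hard-core model with fugacity $\lambda>0$, every vertex is occupied with probability at most $\theta^2:=\lambda/(1+\lambda)$. Joining $x$ and $y$ changes $\log Z$ by $\log(1-\theta\langle\sigma_x/\theta,\sigma_y\rangle_{L^2(\mu)})$, and both vectors have norm at most $1$. As above, $\log Z/|\log(1-\theta)|$ is $(1,0)$-tame, so $\Var\log Z\le C(d,\lambda)n^{4/5}$.
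\end{remark}

\subsection{Outline of the proof of Theorem \ref{thm:main}}

From now on $F$, $f$ and $A_H$ are as in Section \ref{subsec:kernel}. The proof rests on three propositions. The first, proved in Section \ref{sec:rank}, says that Doob kernels have approximately low rank.

\begin{prop}\label{prop:rank}
If $|H|=N-M$ with $M\ge2$, then $A_H=A^{(1)}+A^{(2)}$ for some kernels with
\[
\|A^{(1)}\|_1\lesssim\Lambda,\qquad\|A^{(2)}\|_2\lesssim\eta+\Lambda(pM)^{-1/2}.
\]
\end{prop}

For the second, fix $2\le M\le N/4$ and set
\begin{equation}\label{eq:twotimes}
H:=H_{N-M},\qquad H':=H_{N-2M},\qquad\rho:=1-\frac MN,\qquad\rho':=1-\frac{2M}N.
\end{equation}
Let $\UU$ and $\CC$ be the sets of variable ports and clause ports which are free in $H$. Let $A:=A_H$, and let $A'$ be the restriction of $A_{H'}$ to $\UU\times\CC$. We regard a function $B(z_0,\dots,z_j)$ on $\CC^{j+1}$ as an operator $L^2(\CC)\to L^2(\CC^j)$, acting by averaging over $z_0$. The following is proved in Section \ref{sec:cavity}.

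\begin{prop}\label{prop:cavity}
For $1\le j\le d-1$ there are functions $B_j,B_j'$ on $\CC^{j+1}$, determined by $(H,H')$ and invariant under all permutations of their arguments, such that the operators
\begin{align*}
\EE_1&:=A^*A-\sum_{j=1}^{d-1}\tbinom{d-1}{j}\rho^jB_j^*B_j,\\
\EE_2&:=A'^*A'-\sum_{j=1}^{d-1}\tbinom{d-1}{j}\rho'^{\,j}B_j'^*B_j',\\
\EE_3&:=A^*A'-\sum_{j=1}^{d-1}\tbinom{d-1}{j}\rho'^{\,j}B_j^*B_j'
\end{align*}
satisfy $\E[\|\EE_i\|_2^2+(\tr\EE_i)^2]\lesssim1/M$. The same statement holds with $(A,A',d,\CC)$ replaced by $(A^*,A'^*,k,\UU)$.
\end{prop}

It is essential that these sums have no term with $j=0$. This reflects the fact that all variables are alike, as are all clauses. The third proposition is deterministic, and is proved in Section \ref{sec:fidelity}.

\begin{prop}\label{prop:contraction}
Let $\HH$ be a finite-dimensional real Hilbert space and $\gamma\in[0,1]$. For finitely many $j\ge1$, let $T_j,T_j'\in\HH^{\otimes(j+1)}$ be symmetric tensors, regarded as operators $\HH\to\HH^{\otimes j}$. Let $A,A'$ be operators from $\HH$ to a common Hilbert space. Assume that each is the sum of an operator of trace norm at most $\lambda$ and an operator of Hilbert--Schmidt norm at most $\eps$. Assume also that
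\[
\EE_1=A^*A-\sum_jT_j^*T_j,\qquad\EE_2=A'^*A'-\sum_jT_j'^*T_j',\qquad\EE_3=A^*A'-\sum_j\gamma^jT_j^*T_j'
\]
satisfy $\|\EE_i\|_2\le\delta$ and $|\tr\EE_i|\le\delta$. Then, for an absolute constant $C$,
\[
\|A^*A'\|_1\le\gamma\|AA'^*\|_1+C\big(\lambda\sqrt\delta+\delta+\eps^2\big).
\]
\end{prop}

\section{The effect of a single edge}\label{sec:rank}

In this section we prove Proposition \ref{prop:rank}. The \emph{cut norm} of a matrix $W$ is
\[
\|W\|_\square:=\max\Big\{\avg_{u,c}W(u,c)a(u)b(c):\ \|a\|_\infty\le1,\ \|b\|_\infty\le1\Big\}.
\]
Grothendieck's inequality (see \cite{pisier}) states that for vectors $\varphi_u,\chi_c$ of norm at most $1$ in a real Hilbert space,
\begin{equation}\label{eq:groth}
\Big|\avg_{u,c}W(u,c)\langle\varphi_u,\chi_c\rangle\Big|\le2\|W\|_\square.
\end{equation}
We also need the following known estimate, whose short proof is recalled in Appendix \ref{app}.

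\begin{lemma}\label{lem:sampling}
Let $I$ and $J$ be independent uniformly random sets of $r$ rows and $r$ columns of $W$. Then $\E\|W|_{I\times J}\|_\square\le\|W\|_\square+4\|W\|_2/\sqrt r$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:rank}]
The sum of a trace norm ball of radius $\lambda$ and a Hilbert--Schmidt ball of radius $\eps$ is a compact convex set with support function $\lambda\|X\|_\op+\eps\|X\|_2$. So it suffices to show that every kernel $X$ satisfies
\begin{equation}\label{eq:dual}
\langle A_H,X\rangle\lesssim\Lambda\|X\|_\op+\big(\eta+\Lambda(pM)^{-1/2}\big)\|X\|_2.
\end{equation}
If there are literals, average $X$ over the simultaneous flip of its two ports. Then multiply it on both sides by the projection orthogonal to the constants. These operations increase neither norm, and by \eqref{eq:centered} they preserve $\langle A_H,X\rangle$. We may thus assume that $X$ is a function of the available edge, with zero row and column means.

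Condition on $H\subset\GG$. In this proof, let $e_1,\dots,e_M$ be the edges of $\GG\setminus H$ in a uniformly random order. Each of them is a uniform available edge and $X$ has mean zero, so
\begin{equation}\label{eq:test}
\langle A_H,X\rangle=\E\Big[F(\GG\setminus Q)\,\frac1M\sum_{i=1}^MX(e_i)\Big].
\end{equation}
Condition further on $Q\cap H$ and on $\ell:=|Q\setminus H|$, which are independent of $\GG$. We may take $Q\setminus H$ to consist of the last $\ell$ edges. Put $K_i:=(H\setminus Q)\cup\{e_1,\dots,e_i\}$, so that $\GG\setminus Q=K_{M-\ell}$. We claim that for $0\le i<M$ and $r:=M-i$,
\begin{align}
\big|\E[F(K_i)X(e_{i+1})]\big|&\lesssim\|X\|_2/\sqrt r,\label{eq:claim1}\\
\big|\E[(F(K_{i+1})-F(K_i))X(e_{i+1})]\big|&\lesssim\Lambda\|X\|_\op+(\eta+\Lambda/\sqrt r)\|X\|_2.\label{eq:claim2}
\end{align}
Let $I\subset\sV$ and $J\subset\sC$ be the half-edges used by $e_{i+1},\dots,e_M$. They are independent uniform $r$-subsets of the half-edges free in $H$. Given $K_i$, the edge $e_{i+1}$ is uniform on $I\times J\times\LL$.

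To prove \eqref{eq:claim1}, let $Y$ be the mean of $X$ over $I\times J\times\LL$. Then $\E Y=0$, and the expectation in \eqref{eq:claim1} equals $\Cov(\E[F(K_i)\mid I,J],Y)$. Exchanging one element of $I$ or of $J$ changes $\E[F(K_i)\mid I,J]$ by at most $2$, since it amounts to moving one edge of $K_i$. By exposing the elements of $I$ and $J$ one at a time, we see that this conditional expectation has variance $O(r)$. On vectors with zero sum, the second moment matrix of the indicator vector of $I$ acts as the scalar $r(M-r)/(M(M-1))\le r/M$, and the same holds for $J$. Since $X$ has zero row and column means, this gives
\[
\E Y^2\le r^{-4}(r/M)^2M^2\|X\|_2^2=r^{-2}\|X\|_2^2.
\]
The Cauchy--Schwarz inequality now yields \eqref{eq:claim1}.

To prove \eqref{eq:claim2}, apply Definition \ref{def:tame} to $K_i$, and write $X_L(u,c):=X(u,c,L)$. By \eqref{eq:groth}, the left side is at most
\[
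2\Lambda\avg_{L\in\LL}\E\|X_L|_{I\times J}\|_\square+\eta\|X\|_2.
\]
We have $\|X_L\|_\square\le2\|X\|_\op$ and $\|X_L\|_2\le2\|X\|_2$, so \eqref{eq:claim2} follows from Lemma \ref{lem:sampling}.

By exchangeability, with $j:=M-\ell$, the conditional value of \eqref{eq:test} is
\[
\frac jM\,\E[F(K_j)X(e_j)]+\frac\ell M\,\E[F(K_j)X(e_{j+1})],
\]
where a term with zero coefficient is omitted. Use \eqref{eq:claim1} and \eqref{eq:claim2} with $i=j-1$ for the first term, and \eqref{eq:claim1} with $i=j$ for the second. The result is the right side of \eqref{eq:claim2} with $r=\ell+1$. Finally, $\ell$ is binomial with parameters $(M,p)$, so $\E(\ell+1)^{-1}\le(pM)^{-1}$. This proves \eqref{eq:dual}.
\end{proof}

\section{The effects of local neighborhoods}\label{sec:cavity}

This section proves Proposition \ref{prop:cavity}. We use only the symmetry of $f$, \eqref{eq:centered} and \eqref{eq:switch}. These properties treat variables and clauses alike, so it is enough to prove the first statement of the proposition.

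For $R\subset\sV$, let $\GG[R]$ be the set of edges of $\GG$ whose variable half-edge is in $R$. Let $\nu(R)$ be the number of variables with exactly one half-edge outside $R$. For a partial instance $K$ and a variable $x$, let $K^x$ be $K$ with the edges at $x$ removed.

\subsection{Stability of the Doob kernel}

The next lemma is a Bessel inequality for random matchings. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:bessel}
Let $|K|\le N-2$, and let $g$ be a function of complete instances. For a free $u\in\sV$ and a free clause port $z$, write $uz$ for the edge joining $(u,0)$ to $z$. Then
\[
\sum_{u\textnormal{ free}}\avg_z\big(\tilde g(K+uz)-\tilde g(K)\big)^2\le2\|g\|_\infty^2.
\]
\end{lemma}

\begin{lemma}\label{lem:stability}
Let $R\subset\sV$ be deterministic with $\nu(R)\ge1$, and let $K=\GG[R]$. Let $v$ be a fixed variable port which is free in $K$, and let $y$ be a variable other than that of $v$. Given $K$, let $z_0$ be a uniform free clause port. Then
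\[
\E\big(A_K(v,z_0)-A_{K^y}(v,z_0)\big)^2\lesssim1/\nu(R).
\]
\end{lemma}

\begin{proof}
We may assume that $\nu(R)$ is large. Changing $R$ at one variable changes $\nu(R)$ by at most $1$. So by adding the edges at $y$ one at a time, and renaming $R$, it suffices to prove the following. If $u\notin R$ is a half-edge of $y$, and $z_0$ is a uniform clause port free in $\GG[R\cup\{u\}]$, then
\begin{equation}\label{eq:oneedge}
\E\big(A_{\GG[R\cup\{u\}]}(v,z_0)-A_{\GG[R]}(v,z_0)\big)^2\lesssim1/\nu(R).
\end{equation}

Suppose first that $u$ is the only half-edge of $y$ outside $R$. With $K=\GG[R]$, define for $u'\notin R$
\[
D(u'):=\E\avg_{z_0,z}\big(\tilde g_{vz_0}(K+u'z)-\tilde g_{vz_0}(K)\big)^2,
\]
where $z_0$ and $z$ range independently over the clause ports free in $K$. By \eqref{eq:switch}, the left side of \eqref{eq:oneedge} is the same average for $u'=u$, conditioned on $z_0$ and $z$ having different half-edges. It is therefore at most $2D(u)$. Lemma \ref{lem:bessel} gives $\sum_{u'}D(u')\le32$. By (S1), we have $D(u')=D(u)$ whenever $u'$ is the only half-edge outside $R$ at a variable other than that of $v$. There are at least $\nu(R)-1$ such half-edges, and \eqref{eq:oneedge} follows.

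In general, let $R^+$ be $R$ together with all half-edges of $y$ other than $u$. Then $\nu(R^+)\ge\nu(R)$. Fix $K$, and fix $z_0,z$ on different free half-edges. Let $K^+$ be a uniform extension of $K$ to $R^+$ which avoids these two half-edges. Avoiding them changes the law of the extension by $O(1/\nu(R))$ in total variation. Since $\tilde g_{vz_0}$ is a conditional expectation of a bounded function,
\[
A_{K+uz}(v,z_0)-A_K(v,z_0)=\E_{K^+}\big[A_{K^++uz}(v,z_0)-A_{K^+}(v,z_0)\big]+O(1/\nu(R)).
\]
Jensen's inequality reduces \eqref{eq:oneedge} to the first case, applied to $R^+$.
\end{proof}

\subsection{The cavity expansion}

We now define the tensors. Let $K$ be a partial instance, $x$ a variable, and $0\le j\le d-1$. Let $z_0,\dots,z_j$ be clause ports on distinct half-edges which are free in $K^x$. For $S\subset\{0,\dots,j\}$, let $K^x+z_S$ be obtained by joining the ports $z_i$, $i\in S$, to distinct ports of the form $(u,0)$ at $x$. Define
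\begin{equation}\label{eq:defB}
B_j^{K,x}(z_0,\dots,z_j):=\sum_{S\subset\{0,\dots,j\}}(-1)^{j+1-|S|}\tilde f(K^x+z_S),
\end{equation}
and set $B_j^{K,x}:=0$ when a half-edge is repeated. By (S1), this does not depend on which half-edges of $x$ are used, and it is symmetric in its arguments. Pairing each $S\not\ni i$ with $S\cup\{i\}$ shows that, for every index $i$,
\begin{equation}\label{eq:signedsum}
B_j^{K,x}(z_0,\dots,z_j)=\sum_{S\not\ni i}(-1)^{j-|S|}A_{K^x+z_S}\big((u,0),z_i\big),
\end{equation}
where $u$ is an unused half-edge of $x$. In particular $B_j^{K,x}=O(1)$. Fix a variable $o$, and let $B_j$ and $B_j'$ be the restrictions of $B_j^{H,o}$ and $B_j^{H',o}$ to $\CC^{j+1}$.

\begin{proof}[Proof of Proposition \ref{prop:cavity}]
All the kernels below are $O(1)$, so we may assume that $M$ is large. For random variables we write $\xi\approx\xi'$ if $\E(\xi-\xi')^2\lesssim1/M$.

We have $H=\GG[R]$ and $H'=\GG[R']$, where $R'\subset R$ are uniformly random nested subsets of $\sV$ of sizes $N-2M$ and $N-M$, independent of $\GG$. For $v\in\UU$ let $x(v)$ be its variable, and let $s_K(v)$ be the number of edges of $K\in\{H,H'\}$ at $x(v)$. Take two independent uniform elements of $\UU$, and classify each of the other half-edges at their variables as lying in $R'$, in $R\setminus R'$, or outside $R$. The joint law of these classes is within total variation $O(1/M)$ of independent trials with probabilities $(\rho',\rho-\rho',1-\rho)$. A second moment computation therefore gives
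\begin{equation}\label{eq:patterns}
\avg_{v\in\UU}\binom{s_H(v)}{j}\approx\binom{d-1}j\rho^j,\qquad\avg_{v\in\UU}\binom{s_{H'}(v)}{j}\approx\binom{d-1}j\rho'^{\,j}.
\end{equation}
Take $j=d-1$ and recall that $\rho'\ge1/2$. By Chebyshev's inequality,
\begin{equation}\label{eq:good}
\min\{\nu(R),\nu(R')\}\ge2^{-d}M
\end{equation}
outside an event of probability $O(1/M)$, which does not affect the relation $\approx$. In Steps 1--3 we condition on a pair $(R,R')$ satisfying \eqref{eq:good}. The estimates there are uniform in this pair and in the variables and variable ports considered.

Given $H$, let $(z_0,z_0')$ be either two independent uniform elements of $\CC$, or one uniform element repeated twice. The first choice will control the Hilbert--Schmidt norms and the second the traces. Let $(K,K')$ be one of $(H,H)$, $(H',H')$ and $(H,H')$, and set
\[
\xi_v:=A_K(v,z_0)A_{K'}(v,z_0'),\qquad v\in\UU.
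\]
Then $\avg_v\xi_v$ is the kernel of $A^*A$, $A'^*A'$ or $A^*A'$, respectively, at $(z_0,z_0')$.

\medskip\noindent\textbf{Step 1. A law of large numbers.}
Let $\E_x$ denote the conditional expectation given $(H^x,z_0,z_0')$. It resamples the edges of $H$ at $x$ uniformly, avoiding the half-edges of $z_0$ and $z_0'$. We claim that
\begin{equation}\label{eq:lln}
\avg_v\xi_v\approx\avg_v\E_{x(v)}\xi_v.
\end{equation}
Let $v,w\in\UU$ belong to different variables $x,y$. Resampling at $x$ and at $y$ in either order is within total variation $O(1/M)$ of resampling at both simultaneously. Hence $|\E_x\E_y\xi_w-\E_y\E_x\xi_w|\lesssim1/M$ pointwise. Since $\E_x$ and $\E_y$ are self-adjoint,
\[
\E\big[(\xi_v-\E_x\xi_v)(\xi_w-\E_y\xi_w)\big]=\E\big[(\xi_v-\E_y\xi_v)(\xi_w-\E_x\xi_w)\big]+O(1/M).
\]
Given $K$, the port $z_0$ is uniform among the clause ports free in $K$, and the same holds for $K'$ and $z_0'$. So Lemma \ref{lem:stability} gives $\xi_v\approx A_{K^y}(v,z_0)A_{(K')^y}(v,z_0')$. The latter is a function of $(H^y,z_0,z_0')$, whence $\xi_v\approx\E_y\xi_v$. Likewise $\xi_w\approx\E_x\xi_w$. The last display is therefore $O(1/M)$. Pairs $v,w$ at the same variable form a fraction $O(1/M)$ of all pairs, and \eqref{eq:lln} follows.

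\medskip\noindent\textbf{Step 2. Expansion at one variable.}
Let $x=x(v)$. If $v=(u,1)$, apply the flip (S2) with a set $J\ni u$ to the edges of $H$ and $H'$. It preserves the conditional law of the edges at $x$, and shows that $\E_x\xi_{(u,1)}=\E_x\xi_{(u,0)}$. So assume that $v=(u,0)$.

Let $D\supset D'$ be the sets of half-edges of $x$ used by $K$ and by $K'$. For $i\in D$, let $z_i$ be the clause port joined to $(i,0)$. M\"obius inversion of \eqref{eq:defB} gives
\[
A_K(v,z_0)=\sum_{S\subset D}B^{K,x}_{|S|}(z_0,z_S),\qquad A_{K'}(v,z_0')=\sum_{S'\subset D'}B^{K',x}_{|S'|}(z_0',z_{S'}).
\]
The law of the resampled ports $(z_i)_{i\in D}$ is within total variation $O(1/M)$ of the uniform law on $\CC^D$. Thus
\begin{equation}\label{eq:expand}
\E_x\xi_v=\sum_{S\subset D,\,S'\subset D'}\ \avg_{\uz\in\CC^D}B^{K,x}_{|S|}(z_0,z_S)B^{K',x}_{|S'|}(z_0',z_{S'})+O(1/M).
\end{equation}

We next show that if $j\ge1$ and $z_1,\dots,z_{j-1}$ are independent and uniform in $\CC$, then
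\begin{equation}\label{eq:degenerate}
\avg_{z_j\in\CC}B_j^{K,x}(z_0,z_1,\dots,z_j)\approx0.
\end{equation}
If the average is taken instead over all clause ports free in $K^x$, it is $O(1/M)$ by \eqref{eq:signedsum} and \eqref{eq:centered}. Now condition on $K^x$ and $z_0,\dots,z_{j-1}$. The clause half-edges free in $H$ then form a uniform $M$-subset of those free in $K^x$, subject to containing the half-edges of $z_0,\dots,z_{j-1}$. So the two averages differ by $O(M^{-1/2})$ in $L^2$, which proves \eqref{eq:degenerate}. The same holds for $K'$ and $z_0'$.

If $S\ne S'$ in \eqref{eq:expand}, some $z_i$ occurs in only one of the two factors, so the term is $\approx0$ by \eqref{eq:degenerate}. Keeping the terms with $S=S'\subset D'$, we obtain
\begin{equation}\label{eq:diagonal}
\E_x\xi_v\approx\sum_{j=0}^{d-1}\binom{s_{K'}(v)}j\avg_{\uz\in\CC^j}B_j^{K,x}(z_0,\uz)B_j^{K',x}(z_0',\uz).
\end{equation}

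\medskip\noindent\textbf{Step 3. The tensors hardly depend on the variable.}
Let $x\ne o$, and let $\uz$ be uniform in $\CC^j$. Apply \eqref{eq:signedsum} with $i=0$. Given $K^x$, and given that their half-edges are distinct, the ports $z_0,\dots,z_j$ are sampled uniformly on distinct half-edges free in $K^x$. So for each $S$, up to total variation $O(1/M)$, the pair $(K^x+z_S,z_0)$ is distributed as $\GG[\tilde R]$ together with a uniform free clause port. Here $\tilde R$ is a deterministic set which agrees with $R$ or $R'$ away from $x$. By Lemma \ref{lem:stability} we may remove the edges at $o$. The same argument applies with $x$ and $o$ exchanged, so
\[
B_j^{K,x}(z_0,\uz)\approx B_j^{K^o,x}(z_0,\uz)=B_j^{K^x,o}(z_0,\uz)\approx B_j^{K,o}(z_0,\uz).
\]
The equality is (S1), applied to the swap of $x$ and $o$. Together with \eqref{eq:lln} and \eqref{eq:diagonal}, this yields
\begin{equation}\label{eq:almost}
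\avg_v\xi_v\approx\sum_{j=0}^{d-1}\Big[\avg_v\binom{s_{K'}(v)}j\Big]\avg_{\uz\in\CC^j}B_j^{K,o}(z_0,\uz)B_j^{K',o}(z_0',\uz).
\end{equation}

\medskip\noindent\textbf{Step 4. The term $j=0$ is negligible.}
Steps 1--3 apply equally to $\xi_v=A_K(v,z_0)$, with the second factor replaced by $1$. Then only $S=\varnothing$ survives in Step 2, and we get
\[
\avg_{v\in\UU}A_K(v,z_0)\approx B_0^{K,o}(z_0).
\]
We now remove the conditioning on $(R,R')$. For $K=H$ the left side vanishes by \eqref{eq:centered}. For $K=H'$, condition on $(H',z_0)$. The variable half-edges free in $H$ form a uniform $M$-subset of the $2M$ which are free in $H'$, so \eqref{eq:centered} shows that the left side is $\approx0$. In both cases $B_0^{K,o}(z_0)\approx0$.

Substituting this and \eqref{eq:patterns} into \eqref{eq:almost} gives $\EE_i(z_0,z_0')\approx0$ for $i=1,2,3$ and for both choices of $(z_0,z_0')$. Since $\|\EE_i\|_2^2=\avg_{z,z'}\EE_i(z,z')^2$ and $(\tr\EE_i)^2\le\avg_z\EE_i(z,z)^2$, the proposition follows.
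\end{proof}

\section{Monotonicity of fidelity and the proof of Theorem \ref{thm:main}}\label{sec:fidelity}

The \emph{fidelity} of two positive semidefinite operators $P,P'$ is $\|P^{1/2}P'^{1/2}\|_1$. We begin with the case of Proposition \ref{prop:contraction} in which there are no errors.

\begin{lemma}\label{lem:fidelity}
Let $T_j,T_j'$ and $\gamma$ be as in Proposition \ref{prop:contraction}, and set $P:=\sum_jT_j^*T_j$ and $P':=\sum_jT_j'^*T_j'$. Then
\[
\Big\|\sum_j\gamma^jT_j^*T_j'\Big\|_1\le\gamma\|P^{1/2}P'^{1/2}\|_1.
\]
\end{lemma}

\begin{proof}
Number the factors of $\HH^{\otimes(j+1)}$ by $0,\dots,j$, with $0$ the input factor. Write $X_{(i)}$ for an operator $X$ acting on factor $i$. Let $\Theta$ be orthogonal and $X$ positive definite on $\HH$. Since $j\ge1$, factor $1$ exists, and $X_{(1)}$ commutes with $\Theta_{(0)}^*$. Hence
\[
|\tr(T_j^*T_j'\Theta)|=\big|\big\langle X_{(1)}^{1/2}T_j,\ \Theta_{(0)}^*X_{(1)}^{-1/2}T_j'\big\rangle\big|\le\tfrac12\langle T_j,X_{(1)}T_j\rangle+\tfrac12\langle T_j',X_{(1)}^{-1}T_j'\rangle.
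\]
The tensors are symmetric, so on the right we may replace factor $1$ by factor $0$. Sum over $j$, use $\gamma^j\le\gamma$, and maximize over $\Theta$ to get
\[
\Big\|\sum_j\gamma^jT_j^*T_j'\Big\|_1\le\frac\gamma2\big(\tr PX+\tr P'X^{-1}\big).
\]
The right side can only increase if $P,P'$ are replaced by $P_t:=P+tI$ and $P_t':=P'+tI$ with $t>0$. Let $S:=(P_t^{1/2}P_t'P_t^{1/2})^{1/2}$ and choose $X:=P_t^{-1/2}SP_t^{-1/2}$. Then $\tr P_tX=\tr P_t'X^{-1}=\tr S=\|P_t^{1/2}P_t'^{1/2}\|_1$. Let $t\to0$.
\end{proof}

To handle the errors we use two standard inequalities for positive semidefinite $P_1,P_2$:
\begin{equation}\label{eq:sqrt}
\|P_1^{1/2}-P_2^{1/2}\|_\op^2\le\|P_1-P_2\|_\op,\qquad\|P_1^{1/2}-P_2^{1/2}\|_2^2\le\|P_1-P_2\|_1.
\end{equation}
The first follows from operator monotonicity of the square root. The second is the Powers--St\o rmer inequality \cite{ps}.

\begin{proof}[Proof of Proposition \ref{prop:contraction}]
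We may assume that $\lambda,\delta>0$. Set $\tau:=\lambda\sqrt\delta+\delta+\eps^2$ and $r:=\lceil\lambda^2/\delta\rceil$, so that $\sqrt r\,\delta\le\tau$. An operator of trace norm at most $\lambda$ is within Hilbert--Schmidt distance $\lambda/\sqrt r\le\sqrt\delta$ of an operator of rank at most $r$. Therefore, splitting the singular value decomposition of $A$ after its $r$ largest terms gives
\[
A=A_\flat+A_\sharp,\qquad\operatorname{rank}A_\flat\le r,\qquad\|A_\sharp\|_2^2\le(\sqrt\delta+\eps)^2\le2\tau,\qquad A^*A=A_\flat^*A_\flat+A_\sharp^*A_\sharp.
\]
Decompose $A'$ in the same way, and let $P,P'$ be as in Lemma \ref{lem:fidelity}.

The operator $W:=A^*A'-A_\sharp^*A_\sharp'$ has rank at most $2r$, and $\|A_\sharp^*A_\sharp'\|_1\le2\tau$. Choose a partial isometry $\Theta$ of rank at most $2r$ with $\tr W\Theta=\|W\|_1$. Then $|\tr\EE_3\Theta|\le\sqrt{2r}\,\delta$, and Lemma \ref{lem:fidelity} gives
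\begin{equation}\label{eq:firsthalf}
\|A^*A'\|_1\le\tr(A^*A'\Theta)+4\tau\le\gamma\|P^{1/2}P'^{1/2}\|_1+6\tau.
\end{equation}

Next we bound $\|\EE_1\|_1$. The self-adjoint operator $\EE:=A_\flat^*A_\flat-P=\EE_1-A_\sharp^*A_\sharp$ has at most $r$ positive eigenvalues. If $\Pi$ is the projection onto their eigenvectors, then $\tr\Pi\EE\le\tr\Pi\EE_1\le\sqrt r\,\delta$. Hence
\[
\|\EE_1\|_1\le\|\EE\|_1+2\tau=2\tr\Pi\EE-\tr\EE+2\tau\le7\tau.
\]
The same bound holds for $\EE_2$.

Let $|A|:=(A^*A)^{1/2}$, and set $\Delta:=P^{1/2}-|A|$ and $\Delta':=P'^{1/2}-|A'|$. By \eqref{eq:sqrt}, both have operator norm at most $\sqrt\delta$ and Hilbert--Schmidt norm at most $\sqrt{7\tau}$. Expand
\[
P^{1/2}P'^{1/2}=|A||A'|+\Delta|A'|+|A|\Delta'+\Delta\Delta'.
\]
By polar decomposition, the first term has trace norm $\|AA'^*\|_1$. The second has trace norm $\|\Delta A'^*\|_1\le\lambda\sqrt\delta+\eps\sqrt{7\tau}\le4\tau$, and the third is bounded in the same way. The last has trace norm at most $7\tau$. Inserting these bounds into \eqref{eq:firsthalf} proves the proposition.
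\end{proof}

It remains to relate $\langle A,A'\rangle$ to the terms of \eqref{eq:doob}.

\begin{lemma}\label{lem:twotimes}
For $0\le i\le j\le N-2$,
\[
\Var_i\le2\,\E\big[A_{H_j}(e_{j+1})A_{H_i}(e_{j+1})\big]\qquad\text{and}\qquad\Var_i\le4\Var_j.
\]
\end{lemma}

\begin{proof}
Write $X:=A_{H_i}$ and $e_a=(u_a,c_a,L_a)$, and let $\bar X(u,c):=\avg_LX(u,c,L)$. Since $A_{H_j}(e_{j+1})=\tilde f(H_{j+1})-\tilde f(H_j)$, conditioning gives
\[
\E\big[A_{H_j}(e_{j+1})X(e_{j+1})\big]=\E\big[f(\GG)X(e_{j+1})\big]-\frac1{(N-j)^2}\sum_{a,b>j}\E\big[f(\GG)\bar X(u_a,c_b)\big].
\]
The edges $e_{i+1},\dots,e_N$ are exchangeable given $(H_i,\GG)$. By \eqref{eq:centered}, the first term on the right equals $\Var_i$, and each summand with $a=b$ equals $\E\|\bar X\|_2^2\le\Var_i$. Since $\sum_{b>i}\bar X(u_a,c_b)=0$, each summand with $a\ne b$ equals $-\E\|\bar X\|_2^2/(N-i-1)\le0$. So the right side is at least $(1-\frac1{N-j})\Var_i$, which proves the first inequality. The second follows from it by Cauchy--Schwarz, because $\E X(e_{j+1})^2=\Var_i$.
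\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $N$ is large. Let $2\le M\le N/4$, and use the notation of \eqref{eq:twotimes}. Restricting $A_{H'}$ to half of its rows and half of its columns, with the measures renormalized, multiplies its trace and Hilbert--Schmidt norms by at most $2$. So by Proposition \ref{prop:rank}, both $A$ and $A'$ have the decomposition required in Proposition \ref{prop:contraction}, with $\lambda\lesssim\Lambda$ and $\eps^2\lesssim\eta^2+\Lambda^2/(pM)$. Take
\[
T_j:=\sqrt{\tbinom{d-1}j\rho^j}\,B_j,\qquad T_j':=\sqrt{\tbinom{d-1}j\rho'^{\,j}}\,B_j',\qquad\gamma:=\sqrt{\rho'/\rho}.
\]
With this choice the operators $\EE_i$ of Propositions \ref{prop:cavity} and \ref{prop:contraction} coincide. We can thus take a random $\delta$ with $\E\delta^2\lesssim1/M$. Apply Proposition \ref{prop:contraction}, and apply it again to $(A^*,A'^*)$ with the tensors of the clause side. Taking expectations gives
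\[
\E\|A^*A'\|_1\le\gamma\,\E\|AA'^*\|_1+O(\tau_M),\qquad\E\|AA'^*\|_1\le\gamma\,\E\|A^*A'\|_1+O(\tau_M),
\]
where $\tau_M:=\Lambda M^{-1/4}+\Lambda^2/(pM)+\eta^2$. Since $1-\gamma^2\ge M/N$, it follows from Lemma \ref{lem:twotimes} that
\[
\Var_{N-2M}\le2\,\E\langle A,A'\rangle\le2\,\E\|A^*A'\|_1\lesssim\frac NM\,\tau_M.
\]
For $4\le r\le N$, choose $M:=\min\{\lfloor r/2\rfloor,\lfloor N/4\rfloor\}$, which is comparable to $r$. The second inequality of Lemma \ref{lem:twotimes} then gives
\[
\Var_{N-r}\lesssim N\Big(\frac\Lambda{r^{5/4}}+\frac{\Lambda^2}{pr^2}+\frac{\eta^2}r\Big).
\]
In \eqref{eq:doob}, use this bound for $r>N^{4/5}$ and the bound $\Var_{N-r}\le16$ for smaller $r$. Recalling that $p=N^{-3/5}$, we obtain
\[
\Var f(\GG)\lesssim N^{4/5}+\Lambda N^{4/5}+\frac{\Lambda^2N^{1/5}}p+\eta^2N\log N\lesssim\Lambda^2N^{4/5}+\eta^2N\log N.
\]
Finally, \eqref{eq:fF} gives $\Var F(\GG)\le2\Var f(\GG)+2N^{4/5}$, and the proof is complete.
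\end{proof}

\appendix
\section{Proof of technical lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:sampling}]
We first sample only the rows. Let $W_I$ be the resulting matrix. Then $\|W_I\|_\square=\max_b\avg_{u\in I}|(Wb)(u)|$, where the maximum is over $\|b\|_\infty\le1$. Let $u_1,\dots,u_r$ be independent uniform rows, and complete the set of their values at random to a set $I$ of size $r$. Then $I$ is uniform, and $\E[\sum_i\delta_{u_i}\mid I]=\sum_{u\in I}\delta_u$ by symmetry. As in \cite{hoeffding}, Jensen's inequality gives
\[
\E\|W_I\|_\square\le\E\max_b\frac1r\sum_{i=1}^r|(Wb)(u_i)|.
\]
Let $\epsilon_1,\dots,\epsilon_r$ be independent uniform signs. The contraction principle \cite[Chapter 4]{lt} states that $\E\sup_{t\in T}\sum_i\epsilon_i|t_i|\le\E\sup_{t\in T}\sum_i\epsilon_it_i$ for bounded $T\subset\R^r$. By symmetrization and this principle,
\[
\E\|W_I\|_\square-\|W\|_\square\le2\,\E\max_b\frac1r\sum_i\epsilon_i(Wb)(u_i)=2\avg_c\E\Big|\frac1r\sum_i\epsilon_iW(u_i,c)\Big|\le\frac{2\|W\|_2}{\sqrt r}.
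\]
Apply the same bound to the columns of $W_I$, and use $\E\|W_I\|_2\le\|W\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bessel}]
Condition on $K\subset\GG$, and let $r:=N-|K|$. For a free $u\in\sV$, let $\phi_u(z):=\tilde g(K+uz)-\tilde g(K)$. Let $Y_u:=\phi_u(z_u)$, where $uz_u$ is the edge of $\GG$ at $u$. Then $\E Y_u=0$, and the sum in the lemma is $\Sigma:=\sum_u\E Y_u^2$. Let $\bar\phi_u$ be the average of $\phi_u$ over the literal. For $u\ne u'$ the two partners are sampled without replacement and the literals are independent, so
\[
|\E Y_uY_{u'}|=\frac1{r-1}\Big|\avg_c\bar\phi_u(c)\bar\phi_{u'}(c)\Big|\le\frac{\E Y_u^2+\E Y_{u'}^2}{2(r-1)}.
\]
Hence $\E(\sum_uY_u)^2\le2\Sigma$. On the other hand, $\E[g(\GG)Y_u]=\E Y_u^2$ for each $u$. Therefore $\Sigma=\E[g(\GG)\sum_uY_u]\le\|g\|_\infty\sqrt{2\Sigma}$, which is the claim.
\end{proof}

\end{document}
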